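\documentclass[12pt, onecolumn, letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\qed{\hfill $\Box$}
\def\PREF{\mathcal{P}}
\def\Huff{\mathrm{Huff}}

\begin{document}

\title{A Short Proof of the Optimality of Huffman Code
among $1$-bit Delay Decodable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary encoder that switches among finitely many code tables can compress some independent and identically distributed (i.i.d.) sources better than the Huffman code if the decoder may look $2$ bits ahead.
Hashimoto and Iwata proved that $1$ bit is not enough: no regular, extendable, $1$-bit delay decodable code-tuple has a smaller average codeword length than the Huffman code.
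Their proof transforms the code-tuple repeatedly and tracks its decodability through the transformations.
This paper proves the same theorem directly from the definitions, by applying Kraft's inequality to each code table and taking an average.
The proof needs no transformation of the code-tuple, no induction, and no case analysis.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study lossless binary coding of an i.i.d.\ source with a finite alphabet $\mathcal{S}$, $|\mathcal{S}| \geq 2$, in which the symbol $s$ has probability $\mu(s) > 0$.
The encoder replaces each source symbol by a codeword over $\mathcal{C} := \{0, 1\}$ taken from a code table, and the decoder scans the concatenated codewords from left to right.
When there is only one code table, the Huffman code \cite{Huffman1952} has the least average codeword length, denoted by $L_{\Huff}$, among prefix-free codes, and also among uniquely decodable codes \cite{McMillan1956}.

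An encoder may instead hold several code tables.
Table \ref{tab:example} gives an example: after encoding $s$ with $f_i$, the encoder moves to the table with index $\tau_i(s)$.
The table $f_0$ is not prefix-free, since $f_0(s_1) = 0$ and $f_0(s_2) = 01$.
However, $s_1$ leads to $f_1$, whose codewords all start with $0$, so one further bit tells $s_1$ from $s_2$.
The same happens with $s_2$ and $s_3$ in $f_1$.
For $(\mu(s_1), \mu(s_2), \mu(s_3)) = (0.5, 0.25, 0.25)$, the table $f_0$ has average length $1.25$, which is less than $L_{\Huff} = 1.5$.
On the other hand, $f_1$ has average length $2.25$ and is used $40\%$ of the time, so the overall average is $1.65$.

\begin{table}[h]
\caption{A $1$-bit delay decodable code with two code tables.}
\label{tab:example}
\centering
\begin{tabular}{clclc}
\hline
$s \in \mathcal{S}$ & $f_0(s)$ & $\tau_0(s)$ & $f_1(s)$ & $\tau_1(s)$\\
\hline \hline
$s_1$ & 0 & 1 & 00 & 0\\
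$s_2$ & 01 & 0 & 01 & 1\\
$s_3$ & 1 & 0 & 011 & 0\\
\hline
\end{tabular}
\end{table}

With a longer delay, the gain in one table can outweigh the loss in another.
The AIFV codes of Yamamoto, Tsuchihashi, and Honda \cite{Yamamoto2015} have a $2$-bit delay and beat the Huffman code for some sources, and Hu, Yamamoto, and Honda \cite{Hu2017} extended them to longer delays.

Hashimoto and Iwata \cite[Theorem 1]{HI2022} proved that a $1$-bit delay never gives such an improvement.
They define an operation on codes called rotation, and show that it preserves decodability, extendability, and the average length.
They then show that repeated rotation reaches a normal form, and that a $1$-bit delay decodable code in this form is instantaneous.
The argument uses thirteen lemmas.
Their later theorem on the number of code tables \cite[Theorem 1]{HI2024a} gives a second route, because together with the same normal form it leaves a single table when the delay is $1$ bit (see \cite[Remark 3]{HI2024b}).
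That route still depends on the analysis of rotation, and we know of no shorter proof in the literature.

This paper gives a proof of less than a page, under the same hypotheses as \cite{HI2022}: the code has finitely many tables and is regular, extendable, and $1$-bit delay decodable, as defined in Section \ref{sec:preliminary}.
Let $p_i$ be the number of values that the first output bit can take when encoding starts from $f_i$.
Kraft's inequality gives
\[
\sum_{s \in \mathcal{S}} \frac{p_{\tau_i(s)}}{p_i}\, 2^{-|f_i(s)|} \leq 1.
\]
Since each $p_i$ is $1$ or $2$, every term is a power of $2$.
So this is the Kraft inequality of an ordinary prefix-free code, which cannot beat the Huffman code, and the effect of the $p_i$ cancels on average.

The ingredients have precedents.
The sets of first bits and the cancellation on average appear in \cite[Definition 9 and Lemma 8]{HI2022}.
The words that we count are a case of the expanded codewords of Sugiura, Kamamoto, and Moriya, and the two properties that we check for them correspond to the decodability conditions in \cite[Rule 3]{Sugiura2022}.
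Kraft-type inequalities are known for AIFV codes \cite{Yamamoto2015} and for information lossless finite-state encoders \cite{Merhav2026}.
Attaching a cost to each table is standard in the construction of AIFV codes (see \cite[Section 4.3]{Sugiura2023}).
The contribution here is the observation that, for a $1$-bit delay, this count yields integer codeword lengths and so proves the theorem by itself.

\section{Preliminaries}
\label{sec:preliminary}

This section recalls the definitions of \cite{HI2022} and the classical facts that we use.
We write $\mathcal{A}^{\ast}$ for the set of finite sequences over $\mathcal{A}$, $\lambda$ for the empty sequence, and $|\pmb{x}|$ for the length of $\pmb{x}$.
The relation $\pmb{x} \preceq \pmb{y}$ means that $\pmb{x}$ is a prefix of $\pmb{y}$, with equality allowed.
A set of sequences is \emph{prefix-free} if none of its members is a prefix of another member.

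\subsection{Code-Tuple}

\begin{definition}
\label{def:tuple}
A \emph{code-tuple} $F$ consists of a finite non-empty index set $[F]$ and, for each $i \in [F]$, a code table $f_i : \mathcal{S} \to \mathcal{C}^{\ast}$ and a mapping $\tau_i : \mathcal{S} \to [F]$.
The encoding $f^{\ast}_i : \mathcal{S}^{\ast} \to \mathcal{C}^{\ast}$ that starts from the table $f_i$ is given by
\begin{equation}
\label{eq:fstar}
f^{\ast}_i(\lambda) = \lambda, \qquad
f^{\ast}_i(s\pmb{y}) = f_i(s) f^{\ast}_{\tau_i(s)}(\pmb{y})
\quad (s \in \mathcal{S},\ \pmb{y} \in \mathcal{S}^{\ast}).
\end{equation}
\end{definition}
Codewords may be empty, and different symbols may share a codeword.

\begin{definition}
\label{def:ext}
For $i \in [F]$, the set of possible first bits and its size are
\[
\PREF_i := \{c \in \mathcal{C} : c \preceq f^{\ast}_i(\pmb{x}) \text{ for some } \pmb{x} \in \mathcal{S}^{\ast}\},
\qquad p_i := |\PREF_i|.
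\]
We call $F$ \emph{extendable} if every $f^{\ast}_i$ takes a value other than $\lambda$, or equivalently, if $p_i \in \{1, 2\}$ for all $i \in [F]$.
\end{definition}

\subsection{$k$-bit Delay Decodable Code-Tuple}

\begin{definition}
\label{def:delay}
A code-tuple $F$ is \emph{$k$-bit delay decodable} if the following holds for every $i \in [F]$, $\pmb{x} \in \mathcal{S}^{\ast}$, and $\pmb{c} \in \mathcal{C}^k$:
among the sequences $\pmb{x'} \in \mathcal{S}^{\ast}$ with $f^{\ast}_i(\pmb{x})\pmb{c} \preceq f^{\ast}_i(\pmb{x'})$, either all have $\pmb{x}$ as a prefix or none does.
\end{definition}
In \cite{HI2022}, the pair $(\pmb{x}, \pmb{c})$ is called $f^{\ast}_i$-positive in the first case and $f^{\ast}_i$-negative in the second.

\subsection{Average Codeword Length}

\begin{definition}
\label{def:length}
For $i, j \in [F]$, put
\[
L_i := \sum_{s \in \mathcal{S}} \mu(s) |f_i(s)|, \qquad
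Q_{i,j} := \sum_{s \in \mathcal{S} :\, \tau_i(s) = j} \mu(s).
\]
We call $F$ \emph{regular} if exactly one vector $(\pi_i)_{i \in [F]}$ satisfies
\begin{equation}
\label{eq:stationary}
\sum_{i \in [F]} \pi_i = 1, \qquad
\sum_{i \in [F]} \pi_i Q_{i,j} = \pi_j \quad (j \in [F]).
\end{equation}
Its \emph{average codeword length} is then $L(F) := \sum_{i \in [F]} \pi_i L_i$.
\end{definition}
Every finite Markov chain has a stationary probability distribution, so the unique solution of (\ref{eq:stationary}) has $\pi_i \geq 0$ for all $i$.

Kraft's theorem \cite{Kraft1949} states that a finite prefix-free set $\mathcal{W} \subseteq \mathcal{C}^{\ast}$ satisfies $\sum_{\pmb{w} \in \mathcal{W}} 2^{-|\pmb{w}|} \leq 1$, and conversely that positive integers $\ell(s)$ with $\sum_{s} 2^{-\ell(s)} \leq 1$ are the codeword lengths of some prefix-free code.
As $L_{\Huff}$ is the least average length of a prefix-free code \cite{Huffman1952}, any integers $\ell(s)$, $s \in \mathcal{S}$, satisfy
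\begin{equation}
\label{eq:huffman}
\sum_{s \in \mathcal{S}} 2^{-\ell(s)} \leq 1
\quad \Longrightarrow \quad
\sum_{s \in \mathcal{S}} \mu(s) \ell(s) \geq L_{\Huff}.
\end{equation}
Here positivity need not be assumed: the left inequality forces it, because $|\mathcal{S}| \geq 2$.

\section{The Optimality of Huffman Code}
\label{sec:optimality}

The goal of this section is the theorem of Hashimoto and Iwata.

\begin{theorem}[{\cite[Theorem 1]{HI2022}}]
\label{thm:main}
Every regular, extendable, $1$-bit delay decodable code-tuple $F$ satisfies $L(F) \geq L_{\Huff}$.
\end{theorem}

The proof has two steps.
Subsection \ref{subsec:kraft} proves an inequality for each code table, and Subsection \ref{subsec:proof} combines it with (\ref{eq:huffman}) and averages over the tables.

\subsection{A Kraft Inequality for Each Code Table}
\label{subsec:kraft}

\begin{lemma}
\label{lem:kraft}
If $F$ is $1$-bit delay decodable, then for every $i \in [F]$,
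\begin{equation}
\label{eq:kraft}
\sum_{s \in \mathcal{S}} p_{\tau_i(s)}\, 2^{-|f_i(s)|} \leq p_i.
\end{equation}
\end{lemma}

\noindent
\emph{Proof of Lemma \ref{lem:kraft}}:
Consider the words $f_i(s)c$ with $s \in \mathcal{S}$ and $c \in \PREF_{\tau_i(s)}$.
By Definition \ref{def:ext} and (\ref{eq:fstar}), each of them satisfies
\begin{equation}
\label{eq:occurs}
f_i(s)c \preceq f^{\ast}_i(s\pmb{y}) \quad \text{for some } \pmb{y} \in \mathcal{S}^{\ast}.
\end{equation}
Suppose that $f_i(s)c \preceq f_i(s')c'$ for two such words.
By (\ref{eq:occurs}), the word $f^{\ast}_i(s)c = f_i(s)c$ is a prefix of both $f^{\ast}_i(s\pmb{y})$ and $f^{\ast}_i(s'\pmb{y'})$ for some $\pmb{y}, \pmb{y'}$.
Since $s \preceq s\pmb{y}$, Definition \ref{def:delay} gives $s \preceq s'\pmb{y'}$.
Hence $s = s'$, and then $c = c'$.

Thus the words $f_i(s)c$ are distinct and form a prefix-free set.
By (\ref{eq:occurs}), they all begin with a bit in $\PREF_i$, so the set stays prefix-free when we add the $2 - p_i$ one-bit words in $\mathcal{C} \setminus \PREF_i$.
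Kraft's inequality for the enlarged set reads
\[
\sum_{s \in \mathcal{S}} p_{\tau_i(s)}\, 2^{-|f_i(s)| - 1} + \frac{2 - p_i}{2} \leq 1,
\]
which is (\ref{eq:kraft}).
\qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:proof}

\noindent
\emph{Proof of Theorem \ref{thm:main}}:
Since $F$ is extendable, each $p_j$ is $1$ or $2$, and so $p_j = 2^{p_j - 1}$.
Dividing (\ref{eq:kraft}) by $p_i$ therefore shows that the integers
\begin{equation}
\label{eq:ell}
\ell_i(s) := |f_i(s)| + p_i - p_{\tau_i(s)}
\end{equation}
satisfy $\sum_{s \in \mathcal{S}} 2^{-\ell_i(s)} \leq 1$.
By (\ref{eq:huffman}), for every $i \in [F]$,
\begin{equation}
\label{eq:table}
L_{\Huff} \leq \sum_{s \in \mathcal{S}} \mu(s) \ell_i(s) = L_i + p_i - \sum_{j \in [F]} Q_{i,j}\, p_j.
\end{equation}
Multiply by $\pi_i \geq 0$ and sum over $i$. By (\ref{eq:stationary}), the result is
\[
L_{\Huff} \leq L(F) + \sum_{i \in [F]} \pi_i p_i - \sum_{j \in [F]} \pi_j p_j = L(F).
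\]
\qed

\medskip
The proof is now complete; the example and remarks below are not needed for it.

\begin{example}
The code in Table \ref{tab:example} has $\PREF_0 = \{0, 1\}$ and $\PREF_1 = \{0\}$.
Table \ref{tab:expanded} lists the words counted in Lemma \ref{lem:kraft} and the integers (\ref{eq:ell}).
For the distribution in Section \ref{sec:introduction}, the averages of $\ell_0$ and $\ell_1$ are $1.75$ and $1.5$.
Both are at least $L_{\Huff} = 1.5$, and $0.6 \cdot 1.75 + 0.4 \cdot 1.5 = 1.65 = L(F)$.
\end{example}

\begin{table}[h]
\caption{The words $f_i(s)c$ and the integers $\ell_i(s)$ for the code in Table \ref{tab:example}.}
\label{tab:expanded}
\centering
\begin{tabular}{clclc}
\hline
$s \in \mathcal{S}$ & $f_0(s)c$ & $\ell_0(s)$ & $f_1(s)c$ & $\ell_1(s)$\\
\hline \hline
$s_1$ & 00 & 2 & 000, 001 & 1\\
$s_2$ & 010, 011 & 2 & 010 & 2\\
$s_3$ & 10, 11 & 1 & 0110, 0111 & 2\\
\hline
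\end{tabular}
\end{table}

\begin{remark}
One rotation \cite[Definition 10]{HI2022} appends $2 - p_{\tau_i(s)}$ bits to $f_i(s)$ and removes the first $2 - p_i$ bits, so the resulting codeword has length $\ell_i(s)$.
Lemma \ref{lem:kraft} shows directly that these lengths satisfy Kraft's inequality.
This is why we need not prove that rotation preserves decodability, repeat the rotation, or prove that the repetition terminates.
\end{remark}

\begin{remark}
Regularity is not used in deriving (\ref{eq:table}).
Let $F$ be extendable and $1$-bit delay decodable, let $X_1, X_2, \ldots$ be the source symbols, and let $I_t$ be the index of the table used for $X_t$, with $I_1 = i$.
As $X_t$ is independent of $I_t$, (\ref{eq:table}) gives
$\mathbb{E}|f_{I_t}(X_t)| \geq L_{\Huff} + \mathbb{E}p_{I_{t+1}} - \mathbb{E}p_{I_t}$.
Summing over $t = 1, \ldots, n$ yields
$\mathbb{E}|f^{\ast}_i(X_1 \ldots X_n)| \geq nL_{\Huff} - 1$ for all $i$ and $n$.
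\end{remark}

\begin{remark}
For a $k$-bit delay, Lemma \ref{lem:kraft} holds with the same proof if $p_i$ counts the possible $k$-bit prefixes of the output.
For $k \geq 2$, however, $p_i$ need not be a power of $2$, so (\ref{eq:kraft}) no longer yields integer lengths.
For instance, the AIFV code in \cite[Table 2]{HI2022}, which beats the Huffman code, has $k = 2$ and $(p_0, p_1) = (4, 3)$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of the theorem of Hashimoto and Iwata that, for an i.i.d.\ source, no regular, extendable, $1$-bit delay decodable code-tuple improves on the Huffman code.
Appending each possible next bit to each codeword of a table gives a prefix-free set.
Consequently the codeword lengths of the table, shifted by the integers $p_i - p_{\tau_i(s)}$, satisfy Kraft's inequality, and these shifts have mean zero under the stationary distribution.

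\end{document}
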